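\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\title{\textbf{How Many Steps Does Gradient Descent with Logistic Loss\\ Need to Interpolate Clustered Data?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chatterji, Long and Bartlett showed that, on four balanced clusters, one step of gradient descent makes the logistic loss of a two-layer smoothed ReLU network super-polynomially small in the width. They asked what happens with more clusters or with imbalanced ones. We construct a step-size schedule that fits $k$ balanced, nearly orthogonal clusters in eight steps, however large $k$ is. On the same class of data, we prove that training which preserves the initial activation patterns can need $k^{\Omega(1)}$ steps, whatever the step-sizes. We also show that the one-step theorem fails with three clusters per label, and we find the exact imbalance that it tolerates.
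\end{abstract}

\section{Introduction}

Most guarantees that gradient descent fits a training set use a number of steps that grows with the complexity of the data. An exception is due to Chatterji, Long and Bartlett \cite{CLB}. They considered a two-layer network with $2p$ hidden units and data with two equally large clusters per label. They proved that a single step from a random initialization brings the loss down to $\exp(-\Omega(p^{1/2-\beta}))$. They asked whether a super-polynomial decrease is still possible with more clusters per label, or with clusters of unequal sizes.

This paper gives three results on how far their theorem extends.

The first is a construction. For $k$ balanced and nearly orthogonal clusters, with $k$ above a constant, an explicit schedule of \emph{eight} steps makes the loss doubly exponentially small in a power of the width. The labels may be adversarial, provided each class has a quarter of the data. The clusters may be single points, and $k$ may be exponential in the dimension.

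The second is a lower bound. The step analyzed in \cite{CLB} is \emph{lazy}: almost every hidden unit stays active on the same examples. We construct data covered by the first result on which every lazy run needs $k^{\Omega(1)}$ steps, even if its step-sizes are chosen with knowledge of the data and the initialization. So the constant step count requires leaving the neural tangent kernel (NTK) regime.

The third concerns a single step. With four clusters of relative sizes $1/4\pm\varepsilon$, the one-step guarantee holds for $\varepsilon<1/20$. It fails for every step-size when $\varepsilon>1/20$, and also with three nearly equal clusters per label.

The main idea of the construction is to make the network count. A small first step gives the output the same sign on all the data, so that only one class contributes to the next gradient. After a large step, a unit's pre-activations are then roughly proportional to the number of examples of that class on which it was active. A step driven by the other class subtracts a threshold of $3/2$. A unit whose count was one is left active on exactly one cluster, which shields it from the gradient of the other class. A unit with a larger count is still active everywhere, and a further large step kills it. Doing this for both halves of the network leaves detectors for each cluster and essentially nothing else.

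The lower bound uses a chain of groups of examples, along which information moves by one link per step. A carefully tuned step-size can amplify finite-width errors and break such a chain. We therefore use many chains, arranged so that each step can break at most one.

Earlier bounds for many clusters come from NTK analyses \cite{LL,JT,WBTY}. Their step counts are polynomial in $k$ or in the inverse of the NTK margin $\gamma$, and $\gamma=O(k^{-1/2})$ already for orthogonal inputs. For linear predictors, large adaptive steps reach any loss in $1/\gamma^2$ steps \cite{ZWLB}. One-step interpolation is known for randomly labeled Gaussian inputs with special activations \cite{Dan}, and for XOR clusters in very high dimension \cite{XWFVH}. We know of no earlier bound that is independent of $k$ for worst-case labels and inner products of constant size.

Section~\ref{s:main} states the results, and Sections~\ref{s:eight}--\ref{s:one} prove them. Section~\ref{s:related} covers further related work, and Section~\ref{s:disc} discusses limitations.

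\section{Preliminaries and Main Results}\label{s:main}

\subsection{Notation}

We write $a=b\pm c$ for $|a-b|\le c$, and $[n]$ for $\{1,\dots,n\}$. The indices $s,q$ range over examples and $i$ over hidden units. The symbol $o(1)$ refers to $p\to\infty$ with the data fixed.

\subsection{The Setting}

We use the model of \cite{CLB}. The network is
\[
f_\theta(x)=\sum_{i=1}^{2p}u_i\,\phi(v_i\cdot x+b_i).
\]
The output weights are fixed: $p$ \emph{positive units} have $u_i=1$ and $p$ \emph{negative units} have $u_i=-1$. The Huberized ReLU $\phi$ is given by $\phi(0)=0$ and $\phi'(z)=\min\{1,\max\{0,z/h\}\}$, where $h=1/p$.

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_s\in\{\pm1\}$, and $n_y$ is the number with label $y$. The loss is $L(\theta)=\frac1n\sum_s\log(1+e^{-y_sf_\theta(x_s)})$. The biases and the coordinates of the $v_i$ start as independent $\mathcal N(0,\sigma^2)$ variables, where
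\[
\sigma=p^{-1/2-\beta/2},\qquad \beta\in[0,1/2].
\]
Step $t=0,1,\dots$ is $\theta^{(t+1)}=\theta^{(t)}-\alpha_t\nabla L(\theta^{(t)})$, with $\alpha_t\ge0$.

Let $f_t$ and $L_t$ be the network and the loss at time $t$, and put
\[
z^{(t)}_{is}=v_i^{(t)}\cdot x_s+b_i^{(t)},\qquad g_{ts}=\frac1{1+e^{y_sf_t(x_s)}},\qquad \bar g_t=\frac1n\sum_sg_{ts},\qquad G_{sq}=1+x_s\cdot x_q .
\]
Gradient descent then reads
\begin{equation}\label{e:update}
z^{(t+1)}_{iq}=z^{(t)}_{iq}+\frac{u_i\alpha_t}{n}\sum_sy_s\,g_{ts}\,\phi'(z^{(t)}_{is})\,G_{sq}.
\end{equation}
Since $0\le G_{sq}\le2$, step $t$ moves each pre-activation by at most $2\alpha_t\bar g_t$.

\subsection{Eight Steps for Many Clusters}

\begin{definition}
The data are \emph{$(k,\tau)$-clustered} if they can be partitioned into clusters $\cK_1,\dots,\cK_k$, each with a single label, such that:
\begin{enumerate}
\item[(A1)] $x_s\cdot x_q\ge1-\tau$ within a cluster, and $|x_s\cdot x_q|\le\tau$ across clusters;
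\item[(A2)] $|\cK_j|=(1\pm\tau)n/k$ for all $j$, and $n_+,n_-\ge n/4$;
\item[(A3)] $\|x_s-x_q\|\ge n^{-1/3}$ for all $s\ne q$.
\end{enumerate}
\end{definition}

Clusters of radius $r\le 1$ whose unit centers have inner products in $[-\Delta,\Delta]$ satisfy (A1) with $\tau=\Delta+2r$. The case $k=n$ is that of $n$ nearly orthogonal points.

Choose any $B$ with $n\le B\le\exp(p^{1/10})$. Let $A=1000\,\sigma\log n$ and $A'=kA/1000$. The schedule is
\begin{equation}\label{e:schedule}
\begin{aligned}
\alpha_0&=p^{-7/8},&\alpha_1&=nA,&\alpha_2&=\frac{3A}{2\bar g_2},&\alpha_3&=nA',\\
\alpha_4&=\frac{3A'}{2\bar g_4},&\alpha_5&=kB,&\alpha_6&=\frac{3B}{2\bar g_6},&\alpha_7&=\frac{3B'}{2\bar g_7},\quad\text{where }B'=\frac{\alpha_6}{k}.
\end{aligned}
\end{equation}
It depends on the data only through $n$, $k$ and the current value of $\bar g_t$.

\begin{theorem}\label{t:eight}
For every $\delta\in(0,1)$ and $\beta\in[0,1/2]$ there is a $\tau>0$ such that the following holds. Let the data be $(k,\tau)$-clustered with $k\ge5/\tau$, and let $p\ge n^{100}$. If $\beta>0$, assume also that $|n_+/n-1/2|\ge1/100$. Then, with probability at least $1-\delta$, the schedule \eqref{e:schedule} gives
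\[
\min\{L_7,L_8\}\le e^{-B}.
\]
\end{theorem}

The largest choice of $B$ gives a loss of at most $\exp(-\exp(p^{1/10}))$. Every choice meets the small-loss hypothesis of \cite[Theorem~1]{CLB}, whose step-sizes then drive the loss to zero.

\subsection{A Lower Bound for Lazy Training}

\begin{definition}
A run is \emph{$\zeta$-lazy up to time $T$} if all but a fraction $\zeta$ of the units satisfy $\phi'(z^{(t)}_{is})=\one[z^{(0)}_{is}>0]$ for all $s$ and all $t\le T$.
\end{definition}

For example, with probability $1-o(1)$, a run in which every unit moves by $o(\sigma)$ is $o(1)$-lazy.

\begin{theorem}\label{t:lazy}
There is an absolute constant $C$ with the following property. For every $T\ge1$ there are a $\zeta>0$ and a dataset with $T\le n\le CT^{18}$, $n_+=2n/3$, and $|x_s\cdot x_q|\le n^{-1/2}$ for $s\neq q$, for which the following holds. For each $\beta\in(0,1/2]$, with probability $1-o(1)$, every choice of step-sizes whose run is $\zeta$-lazy up to time $T$ has
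\[
L_t\ge\frac1{9(T+1)^2}\qquad\text{for all }t\le T .
\]
\end{theorem}

For large $T$, this dataset satisfies the hypotheses of Theorem~\ref{t:eight} with $k=n$. Thus, for the same data, network and initialization, eight steps suffice, while lazy training needs $\Omega(k^{1/18})$ steps.

\subsection{The Limits of a Single Step}

In the four-cluster model of \cite{CLB}, each label has two clusters of radius $r$ and size $(1/4\pm\varepsilon)n$. The centers are unit vectors, and centers with opposite labels have inner product at most $\Delta$.

\begin{theorem}\label{t:one}
Fix $\beta\in(0,1/2)$ and the data. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] In the four-cluster model, let $\varepsilon<1/20$, and let $\Delta,r$ be small enough in terms of $\varepsilon$. Then $\alpha_0=p^{-1/2-\beta}$ gives $L_1\le\exp(-\Omega(p^{1/2-\beta}))$.
\item[(b)] Suppose that a fraction $w>0$ of the examples are positive and equal to $e_1$, and that all other positive examples equal $-e_1$. Suppose that the negative examples are orthogonal to $e_1$ and that $n_->3wn$. Then $L_1\ge w/2$ for all $\alpha_0\ge0$ simultaneously.
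\end{enumerate}
\end{theorem}

Part (b) applies to XOR data with mass $1/4-\varepsilon$ at each of $\pm e_1$ and $1/4+\varepsilon$ at each of $\pm e_2$, once $\varepsilon>1/20$. It also applies to three clusters per label with arbitrarily small imbalance. For this, take $n_-=n/2$, take $w$ slightly below $1/6$, and put two positive centers at $-e_1$. The model of \cite{CLB} does not constrain centers with the same label.

\section{Proof of Theorem~\ref{t:eight}}\label{s:eight}

Throughout, $\tau\le10^{-3}$ is small in terms of $\delta$ and $\beta$. Since $n\ge k\ge5/\tau$, both $n$ and $k$ may be assumed to exceed any given constant. We use $h\le\alpha_0\le\sigma p^{-1/8}$ and $A'\le n^{-40}$ without further comment.

\subsection{Additional Definitions}

A unit is \emph{active} on $s$ if $z_{is}>0$. It is \emph{broad} if $z_{is}\ge h$ for all $s$. It is \emph{dead} if it is active on no example, and by \eqref{e:update} a dead unit never moves again. It is a \emph{detector of height $H$} for $\cK_j$ if $z_{iq}=H(1/2\pm1/10)$ for $q\in\cK_j$ and $z_{iq}=H(-1/2\pm1/10)$ otherwise.

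The next definitions refer to the initialization. For each label $y$, let
\[
Z^y_{iq}=z^{(0)}_{iq}+\frac{3A}{2n_y}\sum_{s:\,y_s=y}\one[z^{(0)}_{is}>0]\,G_{sq}.
\]
Unit $i$ is \emph{regular} if, for every $q$, we have $|z^{(0)}_{iq}|\le\sigma\log n$ and the three numbers $z^{(0)}_{iq},Z^+_{iq},Z^-_{iq}$ have absolute value at least $10\alpha_0$. It is \emph{private} to $\cK_j$ if $z^{(0)}_{is}>0$ for some $s\in\cK_j$ and $z^{(0)}_{iq}\le-\sigma n^{-2/3}$ for all $q\ne s$.

Finally, the empirical kernel and its expectation are
\[
\widehat K_{sq}=\frac{G_{sq}}{2p}\sum_i\one[z^{(0)}_{is}>0,\ z^{(0)}_{iq}>0],\qquad K_{sq}=\kappa(x_s\cdot x_q),\qquad \kappa(\rho)=\frac{1+\rho}{2\pi}\Big(\pi-\arccos\frac{1+\rho}2\Big).
\]
The function $\kappa$ is increasing, and smooth near $0$. It has $\kappa(-1)=0$, $\kappa(0)=1/3$, $\kappa(1)=1$ and $0<\kappa'(0)<1/2$.

\subsection{Technical Tools}

The first lemma is the usual NTK linearization. It holds for arbitrary data and is used in all three proofs.

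\begin{lemma}\label{l:kernel}
With probability at least $1-2n^2e^{-p\zeta^2}$ we have $\widehat K=K\pm\zeta$ entrywise. In that case, every run that is $\zeta$-lazy up to time $T$ satisfies, for $t<T$,
\[
f_{t+1}(x_s)-f_t(x_s)=2p\alpha_t\Big(\frac1n\sum_qK_{sq}\,y_q\,g_{tq}\pm3\zeta\Big).
\]
\end{lemma}
\begin{proof}
The first claim is Hoeffding's inequality. Let $\psi_{is}\in[0,1]$ be the average of $\phi'$ between $z^{(t)}_{is}$ and $z^{(t+1)}_{is}$. By \eqref{e:update}, the left side equals $\frac{\alpha_t}n\sum_qy_qg_{tq}G_{sq}\sum_i\psi_{is}\phi'(z^{(t)}_{iq})$. For all but $2\zeta p$ units, $\psi_{is}\phi'(z^{(t)}_{iq})$ equals the indicator in $\widehat K_{sq}$. The remaining units cause an error of at most $2\zeta$ in the kernel.
\end{proof}

The next lemma, proved in Appendix~\ref{a:init}, lists what we need from the initialization.

\begin{lemma}\label{l:init}
With probability at least $1-3/n$, the following hold at time $0$ for both signs $u$.
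\begin{enumerate}
\item $\sum_{i\text{ not regular}}\big(1+\max_q|z^{(0)}_{iq}|/\sigma\big)\le p/n^7$.
\item Each example has at least $p/3$ regular units of sign $u$ active on it.
\item Each cluster has at least $p/n^4$ regular private units of sign $u$.
\item At least $pn^{-1/50}/k$ regular units of sign $u$ are active exactly on the union of two clusters with label $u$.
\item At most $pk^{-1/9}$ units of sign $u$ are active on at most one example with label $u$.
\item $\widehat K=K\pm\tau/3$ entrywise, and $|f_0(x_s)|\le n$ for all $s$.
\end{enumerate}
\end{lemma}

The purpose of step $0$ is to give the output a constant sign. The proof is in Appendix~\ref{a:sign}.

\begin{lemma}\label{l:sign}
With probability at least $1-\delta$, the conclusions of Lemma~\ref{l:init} hold, and either $f_1(x_s)\ge p^{1/9}$ for all $s$ or $f_1(x_s)\le-p^{1/9}$ for all $s$.
\end{lemma}

Say that label $y$ \emph{drives} step $t$ if $yf_t(x_s)\le-p^{1/9}$ for all $s\in[n]$.

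\begin{lemma}\label{l:drive}
If $y$ drives step $t$, where $1\le t\le6$, then $\bar g_t\ge1/5$, $\ \alpha_tn_y/n=\alpha_t\bar g_t\pm h$, and
\[
z^{(t+1)}_{iq}-z^{(t)}_{iq}=u_iy\,\frac{\alpha_t}n\sum_{s:\,y_s=y}\phi'(z^{(t)}_{is})\,G_{sq}\pm h .
\]
For a broad unit, this change is $u_iy\,\alpha_t\bar g_t(1\pm3\tau)$.
\end{lemma}
\begin{proof}
We have $g_{ts}=\one[y_s=y]\pm\exp(-p^{1/9})$. Hence $\bar g_t\ge1/5$, so $\alpha_t\le kB$ and $2\alpha_t\exp(-p^{1/9})\le h$. With \eqref{e:update}, this gives all but the last claim. A cluster holds at most a fraction $5/k\le\tau$ of its class, so the average of $G_{sq}$ over the $s$ with label $y$ is $1\pm2\tau$. The last claim follows because $\alpha_t\bar g_t\ge A\ge3h/\tau$.
\end{proof}

The following computation is what separates a count of one from larger counts.

\begin{lemma}\label{l:trim}
Let $H\ge A$ and let $S\subseteq[n]$ be nonempty. Suppose that for all $q$
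\[
z_q=H\Big(\sum_{s\in S}G_{sq}\pm\frac{|S|}{100}\Big)-\frac{3H}2(1\pm3\tau).
\]
If $S=\{s\}$, then $z$ is a detector of height $H$ for the cluster of $s$, and it remains one after perturbations of total size $H/20$. If $|S|\ge2$, then $z$ is broad and $H|S|/5\le\phi(z_q)\le z_q\le3H|S|$ for all $q$.
\end{lemma}
\begin{proof}
We have $G_{sq}=2\pm\tau$ within a cluster and $G_{sq}=1\pm\tau$ across clusters. If $S=\{s\}$, then $z_q/H$ is within $0.02$ of $1/2$ on the cluster of $s$, and within $0.02$ of $-1/2$ elsewhere. If $|S|\ge2$, then $z_q\ge H|S|(0.989-0.753)\ge0.23H|S|$, and $\phi(z_q)\ge z_q-h/2$. The upper bound is immediate.
\end{proof}

\subsection{The Proof}

Assume the event of Lemma~\ref{l:sign}. The rest of the argument is deterministic. Negating all labels and output weights preserves \eqref{e:update}, the schedule, and the conclusions of Lemma~\ref{l:init}. So we may assume that $f_1\ge p^{1/9}$ on the data, which means that the negative label drives step $1$. The remaining steps will act as follows.

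\begin{center}
\begin{tabular}{ccll}
step&label&negative units&positive units\\\hline
1&$-$&count their negative examples&die if active on a negative example\\
2&$+$&count one: become detectors&move by $O(A)$\\
3&$+$&all others die&count their positive examples\\
4&$-$&remain detectors&count one: become detectors\\
5&$-$&become broad&all others die\\
6&$+$&become detectors again&become broad\\
7&$-$&remain detectors&turn off on negative examples
\end{tabular}
\end{center}

By Part 1 of Lemma~\ref{l:init}, the units that are not regular contribute at most $pn^{-7}(\sigma+2\sum_{t'<t}\alpha_{t'}\bar g_{t'})$ to $|f_t(x_s)|$. Given $B'\le 8B/k$, which is shown below before step $7$ is taken, this is at most
\begin{equation}\label{e:irregular}
pA/n^5\quad\text{for }t\le5,\qquad 3pB/n^6\quad\text{for }t\le8 .
\end{equation}
From now on, ``unit'' means regular unit. Define
\[
S_i=\{s:y_s=-1,\ z^{(0)}_{is}>0\},\qquad S_i'=\{s:y_s=1,\ Z^+_{is}>0\}.
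\]

\begin{lemma}\label{l:phase1}
At time $4$, each negative unit with $|S_i|=1$ is within $h$ of a vector of the form in Lemma~\ref{l:trim}, with $H=A$ and $S=S_i$. Each positive unit with $S_i=\emptyset$ and $S_i'\ne\emptyset$ satisfies
\begin{equation}\label{e:pos}
z^{(4)}_{iq}=A'\Big(\sum_{s\in S_i'}G_{sq}\pm\frac1{100}\Big)\qquad\text{for all }q.
\end{equation}
All other units are dead.
\end{lemma}
\begin{proof}
\emph{Step 1.} Step $0$ moves pre-activations by at most $2\alpha_0$, so regularity gives $\phi'(z^{(1)}_{is})=\one[z^{(0)}_{is}>0]$. By Lemma~\ref{l:drive},
\[
z^{(2)}_{iq}=z^{(0)}_{iq}-u_iA\sum_{s\in S_i}G_{sq}\pm3\alpha_0 .
\]
Since $|z^{(0)}_{iq}|\le A/1000$, positive units with $S_i\ne\emptyset$ die, and negative units with $S_i\ne\emptyset$ become broad. By Part 2 of Lemma~\ref{l:init}, the sum of $|S_i|$ over the negative units is at least $pn/12$. Each positive unit outputs at most $A$. With \eqref{e:irregular}, this gives $f_2\le2pA-pnA/24\le-pA$ on the data. As $pA\ge p^{1/4}$, the positive label drives step $2$.

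\emph{Step 2.} Broad negative units are lowered by $\frac{3A}2(1\pm3\tau)$, so Lemma~\ref{l:trim} applies to them with $H=A$ and $S=S_i$. Positive units with $S_i=\emptyset$ still have their initial activation pattern at time $2$. For them, Lemma~\ref{l:drive} gives
\begin{equation}\label{e:Z}
z^{(3)}_{iq}=Z^+_{iq}\pm6\alpha_0,\qquad\text{and hence}\qquad|z^{(3)}_{iq}|\le4A .
\end{equation}
The negative units with $|S_i|\ge2$ output at least $\frac A5(pn/12-p)$ in total on every example. Hence $f_3\le-pA$ on the data, and the positive label drives step $3$.

\emph{Step 3.} There are four kinds of living units.
\begin{itemize}
\item A negative unit with $|S_i|=1$ is inactive on all positive examples, so it moves by at most $h$.
\item A negative unit with $|S_i|\ge2$ is broad, with pre-activations at most $3nA$. It is lowered by at least $nA'/6>3nA$, and dies.
\item A negative unit with $S_i=\emptyset$ has only ever been lowered, by \eqref{e:update}. So it is still inactive on the negative examples, and its pre-activations are at most $A$. If it is active on a positive example $q$, the term $s=q$ of \eqref{e:update} alone lowers $z_{iq}$ by at least $A'\min\{1,z_{iq}/h\}\ge z_{iq}$. This unit dies too.
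\item A positive unit with $S_i=\emptyset$ has $\phi'(z^{(3)}_{is})=\one[Z^+_{is}>0]$, by \eqref{e:Z} and regularity. If $S_i'\neq\emptyset$, then \eqref{e:pos} follows from $4A+h\le A'/100$. If $S_i'=\emptyset$, the unit was dead from the start, because $Z^+_{is}\ge z^{(0)}_{is}$.\qedhere
\end{itemize}
\end{proof}

Call a unit a \emph{survivor} if it is negative with $|S_i|=1$, or positive with $S_i=\emptyset$ and $|S_i'|=1$. Let $s_i$ be the single example in question, and assign the survivor to the cluster of $s_i$.

Every cluster has at least $p/n^4$ survivors, by Part 3 of Lemma~\ref{l:init}. This is clear for a negative cluster. For a positive cluster, take a private positive unit that is active on $s$. For $q\ne s$ it has $Z^+_{iq}\le-\sigma n^{-2/3}+12A/n<0$, so $S_i'=\{s\}$.

\begin{lemma}\label{l:phase2}
We have $B/k\le B'\le8B/k$. At time $7$, only survivors are alive. Each negative survivor has the form in Lemma~\ref{l:trim} with $H=B$ and $S=\{s_i\}$. Each positive survivor has $z^{(7)}_{iq}=B'(G_{s_iq}\pm1/100)$ for all $q$.
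\end{lemma}
\begin{proof}
\emph{Step 4.} The positive units in Part 4 of Lemma~\ref{l:init} have $S_i=\emptyset$ and $|S_i'|\ge\max\{2,n/k\}$. By \eqref{e:pos}, each outputs at least $A'|S_i'|/5\ge nA/5000$ on every example. By Part 5, at most $pk^{-1/9}$ negative units are alive, and each outputs at most $A$. So, on the data,
\begin{equation}\label{e:dominate}
f_4\ge pAk^{-1/9}\Big(\frac{n^{49/50}k^{-8/9}}{5000}-2\Big)\ge pAk^{-1/9}\ge p^{1/9},
\end{equation}
where we used \eqref{e:irregular}, $k\le n$ and $49/50>8/9$. The negative label therefore drives step $4$.

The living positive units are broad, so after this step Lemma~\ref{l:trim} applies to them with $H=A'$ and $S=S_i'$. A negative survivor is active on only one cluster. It moves by at most $\frac{3A'}2\cdot\frac5k\cdot2+2h\le A/50$, and remains a detector.

\emph{Step 5.} By Lemma~\ref{l:trim}, the bounds used in \eqref{e:dominate} still hold at time $5$. So the negative label drives step $5$ as well. Positive units with $|S_i'|\ge2$ are lowered by at least $kB/6>3nA'$, and die. Positive survivors move by at most $h$. A negative survivor assigned to $\cK_j$ has, by (A1) and (A2),
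\begin{equation}\label{e:inflate}
z^{(6)}_{iq}=\frac{kB}n\sum_{s\in\cK_j}G_{sq}\pm A=B(1\pm\tau)(G_{s_iq}\pm2\tau)\pm A=B\Big(G_{s_iq}\pm\frac1{100}\Big).
\end{equation}

\emph{Step 6.} On the data, $f_6\le pA'-pB/(2n^4)+3pB/n^6\le-p^{1/9}$. So the positive label drives step $6$, and $1/5\le\bar g_6\le1$ gives the bounds on $B'$. Negative survivors are broad and are lowered by $\frac{3B}2(1\pm3\tau)$, which gives the claimed form. Each positive survivor is a detector of height $A'$, so the computation in \eqref{e:inflate} applies to it with $B',A'$ in place of $B,A$.
\end{proof}

It remains to analyze step $7$. At time $7$, no negative unit is active on a positive example. By Lemma~\ref{l:phase2} and \eqref{e:irregular}, each positive example has
\[
f_7(x_s)\ge\frac{pB'}{2n^4}-\frac{3pB}{n^6}\ge3B .
\]
If $L_7\le e^{-B}$, we are done. Otherwise some example has loss above $e^{-B}$. An example with loss $\lambda$ has $g_{7s}=1-e^{-\lambda}$, so $\sum_sg_{7s}\ge e^{-B}/2$. The normalized weights $\pi_s=g_{7s}/(n\bar g_7)$ therefore put mass at most $2ne^{-2B}\le\tau/4$ on positive examples.

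A positive survivor is broad, so step $7$ changes $z_{iq}$ by $\frac{3B'}2\sum_s\pi_sy_sG_{sq}$. The sum is $-1\pm2\tau$ if $q$ is positive, and at most $-1+2\tau$ if $q$ is negative. Afterwards, the unit outputs at least $B'/3$ on its own cluster and $0$ on all negative examples. A negative survivor moves by at most $3B'\le B/20$, so it remains a detector of height $B$.

At time $8$, each example thus receives at least $B'/3$ from each survivor of its cluster, and nothing from units of the wrong sign. Hence
\[
y_sf_8(x_s)\ge\frac{pB'}{3n^4}-\frac{3pB}{n^6}\ge B\qquad\text{for all }s,
\]
and $L_8\le e^{-B}$.\qed

\section{Proof of Theorem~\ref{t:lazy}}\label{s:lazy}

\subsection{Technical Tools}

The first lemma plants a given positive semidefinite matrix in the kernel of nearly orthogonal points.

\begin{lemma}\label{l:plant}
There is an absolute constant $c\in(0,1/9)$ such that the following holds with $\nu=c/\sqrt n$. For any labels, and any positive semidefinite $Q\in[-3,3]^{n\times n}$, there are unit vectors with $|x_s\cdot x_q|\le n^{-1/2}$ and $K_{sq}=\frac13+\nu y_sy_qQ_{sq}$ for all $s\ne q$.
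\end{lemma}
\begin{proof}
Near $0$ we have $\kappa^{-1}(\frac13+x)=x/\kappa'(0)+O(x^2)$. The required Gram matrix is therefore a sum of three matrices. The first is the positive semidefinite matrix $(\nu y_sy_qQ_{sq}/\kappa'(0))_{s,q}$. The second is diagonal, with entries $1-O(\nu)$. The third has entries $O(\nu^2)$, and hence operator norm $O(c^2)$. For small $c$, the sum is positive semidefinite and its off-diagonal entries are at most $n^{-1/2}$ in absolute value.
\end{proof}

For $\chi\in\mathbb R^\ell$, put $\chi_0=0$, $d_j=\chi_j-\chi_{j-1}$ and $\bar d=\chi_\ell/\ell$. Let $M$ be the symmetric matrix with $\chi^\top M\chi=\sum_{j=1}^\ell(d_j-\bar d)^2$. It is positive semidefinite, its entries lie in $[-2,2]$, and
\[
(M\chi)_j=d_j-d_{j+1}\quad(j<\ell),\qquad(M\chi)_\ell=d_\ell-\bar d .
\]
The next lemma shows that if $\chi$ is large somewhere and flat somewhere, then $M\chi$ has a substantially negative entry.

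\begin{lemma}\label{l:chain}
If $\vartheta\ge0$ and $(M\chi)_j\ge-\vartheta$ for all $j$, then $\max_j\chi_j\le\ell\min_j|d_j|+\ell^2\vartheta$.
\end{lemma}
\begin{proof}
Summing the entries $j,\dots,\ell$ of $M\chi$ gives $d_j\ge\bar d-\ell\vartheta$ for every $j$. In particular, $\bar d\le\min_j|d_j|+\ell\vartheta$. Also $\chi_j=\ell\bar d-\sum_{j'>j}d_{j'}\le j\bar d+(\ell-j)\ell\vartheta$. Combine the two bounds.
\end{proof}

\subsection{The Data}

Let $J=T+1$, $\ell=2J$ and $\epsilon=1/(2\ell^7)$. For each \emph{chain} $a\in[J]$, \emph{position} $j\in[\ell]$ and label $y$, create a group $(a,j,y)$ of $m$ examples with label $y$. Add $J\ell m$ extra positive examples, so that $n=3J\ell m$ and $n_+=2n/3$.

Since $\nu m=c\sqrt{m/(3J\ell)}$, we can choose $m=O(\ell^{16})$ so that
\begin{equation}\label{e:m}
\nu m\epsilon\ge12 .
\end{equation}
Then $n=O(T^{18})$. For $s$ in group $(a,j,y)$ and $q$ in group $(a',j',y')$, set
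\[
Q_{sq}=\one[a=a']\,M_{jj'}+\epsilon aa' .
\]
Let the rows and columns of the extra examples be zero. The inputs are those given by Lemma~\ref{l:plant}.

\subsection{The Proof}

Below, the constants in $O(\cdot)$ depend only on $T$, and $\zeta$ is small in terms of them. The variable $f_0(x_s)$ has mean zero and variance at most $2p\sigma^2=2p^{-\beta}$. So, with probability $1-o(1)$, we have $|f_0|\le\zeta$ on the data and $\widehat K=K\pm\zeta$. Assume this, and consider any run that is $\zeta$-lazy up to time $T$.

Let $\eta_t=2p\alpha_t/n$. At a given time $t\le T$, define
\[
E=\sum_{t'<t}\eta_{t'},\qquad c_s=\sum_{t'<t}\eta_{t'}g_{t's},\qquad \chi_{aj}=\frac1m\sum_{s\in(a,j,+1)\cup(a,j,-1)}c_s,\qquad V=\sum_{a,j}a\,\chi_{aj}.
\]
Then $0\le c_s\le E$ and $0\le V\le2J^2\ell E$. Let $\Theta=\frac13\sum_qy_qc_q$, and write $\chi_a=(\chi_{aj})_{j\in[\ell]}$. By Lemma~\ref{l:kernel}, an example $s$ in group $(a,j,y)$ has margin
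\begin{equation}\label{e:margin}
y_sf_t(x_s)=y\Theta+\nu m\epsilon aV+\nu m(M\chi_a)_j+\Big(\frac23-\nu Q_{ss}\Big)c_s+O(\zeta(1+E)).
\end{equation}
The fourth term lies in $[0,E]$.

Call chain $a$ \emph{intact at time $t$} if it has both of the following properties:
\begin{enumerate}
\item[(I1)] $\sum_j\chi_{aj}\ge E/3$;
\item[(I2)] for each $y$, the coefficients $c_s$ in the groups $(a,j,y)$ with $t+1\le j\le\ell-t$ all agree up to $O(\zeta E)$.
\end{enumerate}
We show by induction that at least $J-t\ge1$ chains are intact at time $t\le T$. At time $0$ all chains are intact, because $E=0$.

\begin{lemma}\label{l:unfit}
A chain that is intact at time $t\le T$ has a group in which all margins are at most $O(\zeta)$.
\end{lemma}
\begin{proof}
By (I1), $\max_j\chi_{aj}\ge E/(3\ell)$. By (I2), $\chi_{a,T+2}-\chi_{a,T+1}=O(\zeta E)$. Lemma~\ref{l:chain} then gives a $j$ with $(M\chi_a)_j\le-E/(4\ell^3)$. On the other hand, $\epsilon aV\le2\epsilon J^3\ell E=E/(8\ell^3)$. Choose $y$ with $y\Theta\le0$. By \eqref{e:m} and \eqref{e:margin}, the margins in group $(a,j,y)$ are at most
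\[
-\frac{\nu mE}{8\ell^3}+E+O(\zeta(1+E))\le-2E+O(\zeta(1+E))\le O(\zeta).\qedhere
\]
\end{proof}

The examples in this group have $g_{ts}\ge1/3$. So a chain that is intact at time $t<T$ still satisfies (I1) at time $t+1$.

We turn to (I2). Since some chain is intact, $V\ge E/3$. By \eqref{e:m}, the $2J$ numbers $-y\nu m\epsilon aV$, for $a\in[J]$ and $y=\pm1$, are at least $4E$ apart. At most one of them is at distance less than $2E$ from $\Theta$. Thus all intact chains, with at most one exception, satisfy
\begin{equation}\label{e:notie}
|y\Theta+\nu m\epsilon aV|\ge2E\qquad\text{for both labels }y.
\end{equation}

Take such a chain and a label $y$, and consider the groups $(a,j,y)$ with $t+2\le j\le\ell-t-1$. In these groups $Q_{ss}$ is constant, and (I2) gives $(M\chi_a)_j=O(\zeta E)$. By \eqref{e:margin}, their margins agree up to $O(\zeta(1+E))$. By \eqref{e:notie}, every number between two of these margins has absolute value at least $E-O(\zeta(1+E))\ge E/2-1$.

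The derivative of $x\mapsto1/(1+e^x)$ is at most $e^{-|x|}$ in absolute value. So the weights $g_{ts}$ in these groups agree up to $O(\zeta(1+E))\,e^{1-E/2}=O(\zeta)$. This gives (I2) at time $t+1$ and completes the induction.

By Lemma~\ref{l:unfit}, for every $t\le T$,
\[
L_t\ge\frac mn\big(\log2-O(\zeta)\big)=\frac{\log2-O(\zeta)}{6(T+1)^2}\ge\frac1{9(T+1)^2}.
\]
\qed

\section{Proof of Theorem~\ref{t:one}}\label{s:one}

As in the previous section, with probability $1-o(1)$ we have $f_0=o(1)$ and $g_{0s}=1/2+o(1)$ on the data.

\subsection{Proof of Part (a)}

Since $\alpha_0$ and $h$ are $o(\sigma)$, the step is $o(1)$-lazy. Inner products are at least $1-2r^2$ within a cluster, and at most $\Delta+2r$ across labels. By Lemma~\ref{l:kernel} and $\kappa\ge0$,
\[
y_sf_1(x_s)\ge p^{1/2-\beta}\Big[\Big(\frac14-\varepsilon\Big)\kappa(1-2r^2)-\Big(\frac12+2\varepsilon\Big)\kappa(\Delta+2r)-o(1)\Big].
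\]
At $\Delta=r=0$, the bracket is $(1-20\varepsilon)/12-o(1)$. The claim follows by continuity.\qed

\subsection{Proof of Part (b)}

For a random initial unit, let $z$ be its pre-activation on $e_1$, and let $N$ be the fraction of negative examples on which it is active. Put
\[
\lambda=\frac{n_-}{wn}>3,\qquad D_\lambda=2\cdot\one[z>0]-\lambda N,\qquad\Psi_\lambda(a)=\E\big[(z+aD_\lambda)_+-(z-aD_\lambda)_+\big].
\]

Let $a=\alpha_0w/2$. All but $o(p)$ units have no initial pre-activation in $(0,h)$. For these, \eqref{e:update} changes $z$ by $ua(D_\lambda+o(1))$. For the others, it changes $z$ by $O(a)$. Moreover,
\[
u\big(\phi(z+uaD_\lambda)-\phi(z)\big)=aD_\lambda\int_0^1\!\!\int_0^1\one[z+\xi uaD_\lambda>\xi'h]\,d\xi\,d\xi' .
\]
The variable $D_\lambda$ takes finitely many values, and the law of $(z/\sigma,D_\lambda)$ does not depend on $p$. Apply the Glivenko--Cantelli theorem to $z/\sigma$ for each value of $u$ and $D_\lambda$. Since $z/\sigma$ has a bounded density and $h=o(\sigma)$, we get
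\begin{equation}\label{e:uniform}
f_1(e_1)-f_0(e_1)=p\big(\Psi_\lambda(a)+a\cdot o(1)\big)\qquad\text{uniformly in }a\ge0 .
\end{equation}

We claim that $\Psi_3\le0$. Write $D=D_3$. The pre-activation on a negative example has correlation $1/2$ with $z$. Hence $\E[N;z>0]=1/3$ and $\E[D;z>0]=0$. Differentiating gives, for $a>0$,
\[
\Psi_3'(a)=-\E\big[D;\ 0<z\le a|D|\big]-\E\big[3N;\ -3aN<z<0\big].
\]
The pairs $(z,N)$ and $(-z,1-N)$ have the same law, and $3(1-N)=D+1$ when $z>0$. Therefore
\[
\Psi_3'(a)=-\E\Big[D\,\one[z\le a|D|]+(D+1)\,\one[z\le a(D+1)];\ z>0\Big].
\]
When $z>0$ we have $D\in[-1,2]$. The integrand is then at least $D\,\one[z\le a]$: use its second term if $D\ge0$, and its first term if $D<0$. Now $\E[D\mid z]$ is decreasing for $z>0$, and its mean over $z>0$ is zero. So $\E[D;0<z\le a]\ge0$. Thus $\Psi_3'\le0$, and the claim follows from $\Psi_3(0)=0$.

The map $D\mapsto(z+aD)_+-(z-aD)_+$ has slope at least $a\one[z>0]$. Hence
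\[
\Psi_\lambda(a)\le\Psi_3(a)-a(\lambda-3)\,\E[N;z>0]\le-a(\lambda-3)/3 .
\]
By \eqref{e:uniform}, $f_1(e_1)\le f_0(e_1)=o(1)$ for all step-sizes. So $L_1\ge w(\log2-o(1))\ge w/2$.\qed

\section{Additional Related Work}\label{s:related}

Dividing the step-size by a measure of the current loss, as in \eqref{e:schedule}, is an idea of Nacson et al.\ \cite{Nac}. Large step-sizes for the logistic loss are analyzed in \cite{WBTY,Cai,ZWLB}, and more recently in \cite{CL,MB}. Their bounds on the time to separate the data concern linear predictors, linearly separable data, or the NTK regime. Taheri, Thrampoulidis and Mazumdar \cite{TTM} use large steps outside the NTK regime to learn XOR in a logarithmic number of iterations. That large steps can make activations sparse, or create threshold units, was observed in other settings by Andriushchenko et al.\ \cite{AVPF} and Ahn et al.\ \cite{Ahn}.

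The tridiagonal chain in Section~\ref{s:lazy} follows Nesterov's lower bound for first-order methods \cite{Nes}. For finding a linear separator, Zhang et al.\ \cite{ZWLB} prove a lower bound of $\Omega(\min\{\log n,\gamma^{-2}\})$ steps. Kornowski and Shamir \cite{KS} prove a lower bound of $\widetilde\Omega(\gamma^{-2/3})$ for deterministic algorithms that use exact matrix-vector products. Both results treat exactly linear models. A lazy network is linear only up to a small relative error, and with large steps that error can determine the weights $g_{ts}$. The term $\epsilon aa'$ and the use of many chains deal with this, and Lemma~\ref{l:plant} realizes the instance with nearly orthogonal inputs.

\section{Discussion}\label{s:disc}

The one-step theorem of \cite{CLB} stops at two clusters per label and at imbalance $1/20$. Its conclusion extends to arbitrarily many balanced, nearly orthogonal clusters at the cost of seven more steps. No lazy run achieves this with a bounded number of steps.

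Theorem~\ref{t:eight} is a statement about the number of steps, and the schedule is not meant for practice. Its constants are very large, and the loss rises sharply before it falls. The width is polynomial in $n$, with an exponent that we did not optimize, whereas polylogarithmic width suffices in \cite{CLB}.

The theorem also makes assumptions that \cite{CLB} does not. Clusters with the same label must be nearly orthogonal, and (A3) excludes near-duplicate examples. Exactly balanced classes are covered only at the initialization scale $\sigma=p^{-1/2}$. We do not know whether a constant number of steps suffices when the cluster sizes are arbitrary.

In Theorem~\ref{t:lazy}, both $\zeta$ and the required width depend on $T$. The exponent $1/18$ is unlikely to be optimal.

\appendix

\section{Proof of Lemma~\ref{l:init}}\label{a:init}

We first bound probabilities for a single unit. After dividing by $\sigma$, its pre-activations are $\xi_q+b$, where $\xi_q=v\cdot x_q$ and $v,b$ are independent standard Gaussians.

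\subsection{Regularity}

For fixed $v$, each of $z^{(0)}_{iq}/\sigma$ and $Z^\pm_{iq}/\sigma$ equals $b$ plus a nondecreasing function of $b$. So each has absolute value below $10\alpha_0/\sigma$ with probability at most $8\alpha_0/\sigma\le8n^{-12}$. Combining a union bound with the Gaussian tail beyond $\log n$ gives
\[
\E\Big[\big(1+\max_q|z^{(0)}_{iq}|/\sigma\big)\one[i\text{ not regular}]\Big]\le n^{-10}.
\]
By Markov's inequality, Part 1 fails with probability at most $2n^{-3}$.

\subsection{Units Active on Exactly Two Clusters}

Choose one input $\mu_j$ from each cluster, and set
\[
\varrho=\sqrt{\tau\log n},\qquad U=\sqrt{2\log k}+4\varrho,\qquad R=U+4\varrho+3 .
\]
Then $2\tau R\le\varrho$ and $R^2=2\log k+O(\sqrt\tau\log n+\sqrt{\log n})$. For clusters $j,l$, let $\mathcal E_{jl}$ be the event that:
\begin{itemize}
\item $|v\cdot\mu_j|\le2$ and $|v\cdot\mu_l|\le2$;
\item $v\cdot\mu_{j'}\le\sqrt{2\log k}$ for all $j'$;
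\item $|v\cdot(x_q-\mu_{j'})|\le3\varrho$ for all $j'$ and all $q\in\cK_{j'}$.
\end{itemize}
Since $\|x_q-\mu_{j'}\|^2\le2\tau$, these fail with probabilities at most $0.1$, $(4\pi\log k)^{-1/2}$ and $2n^{-5/4}$. So $\Pr[\mathcal E_{jl}]\ge1/2$.

Let $j\ne l$, and translate each $v\in\mathcal E_{jl}$ by $R(\mu_j+\mu_l)$. This multiplies the density by at least $\exp(-4R-(1+\tau)R^2)$. After the translation,
\[
\xi_q\ge R(1-2\tau)-2-3\varrho\ge U+1\ \text{ on }\cK_j\cup\cK_l,\qquad \xi_q\le\sqrt{2\log k}+3\varrho+2\tau R\le U\ \text{ elsewhere}.
\]
If also $-b\in(U,U+1)$, the unit is active exactly on $\cK_j\cup\cK_l$. This has probability at least
\[
\tfrac16\exp\big(-4R-(\tfrac32+\tau)R^2\big)\ge k^{-3}n^{-1/100}.
\]
Each label has at least $k/5$ clusters, and hence at least $k^2/60$ pairs. The events for different pairs are disjoint. So the activation pattern in Part 4 has probability at least $3n^{-1/50}/k$.

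\subsection{Private Units}

There is an $s\in\cK_j$ such that, with probability at least $1/(2n)$, the event $\mathcal E_{jj}$ holds and $s$ maximizes $\xi$ over $\cK_j$. Translate each such $v$ by $Rx_s$. This multiplies the density by at least $\exp(-R(2+3\varrho)-R^2/2)$.

After the translation, $\xi_s=R\pm(2+3\varrho)$, so $\xi_s\ge U+1$, while $\xi_q\le U$ outside $\cK_j$. For the other $q\in\cK_j$, (A3) gives
\[
\xi_s-\xi_q\ge R\|x_s-x_q\|^2/2\ge2n^{-2/3}.
\]
The unit is therefore private whenever $0<\xi_s+b<n^{-2/3}$. So it is private to $\cK_j$ with probability at least
\[
\frac{n^{-5/3}}6\exp\big(-(R+2+3\varrho)^2\big)\ge n^{-5/3-1/100}k^{-2}\ge3n^{-4}.
\]

\subsection{Units Active on at Most One Example of a Class}

Split the $\mu_j$ with a given label into two sets, each of size at least $k/11$. A unit that is active on at most one example with this label is inactive on all of one set.

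Slepian's inequality states that, for centered Gaussian vectors with the same variances, increasing the covariances cannot decrease the probability that all coordinates are nonpositive. The correlations here are at most $(1+\tau)/2\le2/3$. So we may compare with the variables $\sqrt2X_0+X_j$, where the $X$'s are independent standard Gaussians.

We have $\Pr[X_0<-\frac12\sqrt{\log k}]\le k^{-1/8}$ and $\Pr[X_j>\sqrt{(\log k)/2}]\ge k^{-1/3}$. The activation pattern in Part 5 thus has probability at most
\[
2\big(k^{-1/8}+\exp(-k^{2/3}/11)\big)\le k^{-1/9}/2 .
\]

\subsection{Concentration}

Parts 2--5 involve $O(n)$ frequencies, each over $p$ independent units. By Hoeffding's inequality, all of them are within $n^{-4}$ of their means, except with probability $O(n)e^{-2p/n^8}$. Removing the at most $p/n^7$ units that are not regular leaves the stated counts.

The kernel bound in Part 6 follows from Lemma~\ref{l:kernel} and $\tau\ge5/n$. Finally, $\E f_0(x_s)^2\le2p\sigma^2\le2$, so $\max_s|f_0(x_s)|>n$ has probability at most $2/n$. The failure probabilities sum to at most $3/n$.\qed

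\section{Proof of Lemma~\ref{l:sign}}\label{a:sign}

Let
\[
I=\frac1n\sum_sy_sg_{0s}=\frac{n_+}n-\frac1n\sum_s\frac1{1+e^{-f_0(x_s)}} .
\]
On the event of Lemma~\ref{l:init}, step $0$ is $(\tau/3)$-lazy, because regular units keep their activation patterns. Across clusters $K_{sq}=1/3\pm\tau$, and each cluster holds at most a fraction $\tau$ of the data. Lemma~\ref{l:kernel} gives
\[
f_1(x_s)=2p^{1/8}(I/3\pm3\tau)\pm n\qquad\text{for all }s.
\]
Since $2\tau p^{1/8}-n\ge p^{1/9}$, the conclusion holds whenever $|I|>12\tau$. As $3/n\le\delta/2$, it suffices to show that the event of Lemma~\ref{l:init} and $|I|\le12\tau$ occur together with probability at most $\delta/2$.

Suppose first that $\beta>0$. Then $\E|I-(n_+/n-1/2)|\le p^{-\beta/2}$. The claim follows from Markov's inequality and the assumption on $n_+$.

Now let $\beta=0$. Write $b_i=\tilde b_i+\sigma Xu_i/\sqrt{2p}$, where $\tilde b$ is orthogonal to $(u_i)_i$. Then $X$ is a standard Gaussian, independent of $\tilde b$ and the $v_i$. We have
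\[
\frac{\partial f_0(x_s)}{\partial X}=\frac1{\sqrt2\,p}\sum_i\phi'(z^{(0)}_{is})\ge0,
\]
so $I$ is a nonincreasing, continuously differentiable function of $X$. On the event of Lemma~\ref{l:init}, Part 2 shows that the displayed derivative is at least $2/5$.

Let $\Lambda=4/\sqrt\delta$. Since $\E f_0(x_s)^2\le2$, at least half of the examples have $|f_0(x_s)|\le\Lambda$, except with probability $4/\Lambda^2=\delta/4$. When this and the event of Lemma~\ref{l:init} both hold, $|\partial I/\partial X|\ge e^{-\Lambda}/20$.

Fix $\tilde b$ and the $v_i$. By monotonicity, the set of $X$ on which $|I|\le12\tau$ and $|\partial I/\partial X|\ge e^{-\Lambda}/20$ has Lebesgue measure at most $480\tau e^{\Lambda}$. For small enough $\tau$, its probability is at most $\delta/4$.\qed

\end{document}
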